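# Splitting the implicit midpoint Langevin algorithm: Gaussian exactness and the optimal contraction rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the implicit midpoint Langevin algorithm (IMLA) of Klatzer et al. can be split. For a posterior density proportional to $e^{-f-g}$, IMLA is exact on Gaussian targets and contracts at an accelerated rate, but it requires the proximal operator of the sum $f+g$. We determine how much of this survives when $f$ and $g$ are accessed separately. We first construct a sampler that uses one proximal evaluation of $g$ and two gradients of $f$ per iteration, and is still exact on Gaussians. If $f$ is $m$-strongly convex and the two gradients have Lipschitz constants $L_f\le L_g$, it contracts on a time scale of $\max\{L_f/m,\sqrt{L_g/m}\}$ iterations. We then prove that this order is optimal among all Gaussian-exact splitting samplers that evaluate $g$ once per iteration, whatever their memory, their Gaussian noise and their number of evaluations of $f$. The same argument shows that the contraction factor of IMLA itself cannot be improved with one proximal evaluation per iteration. Finally, no splitting sampler, with any number of evaluations, shares IMLA's exactness on all Gaussians at a fixed step size.

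## 1 Introduction

Posterior densities in imaging inverse problems usually have the form $\pi\propto e^{-U}$ with $U=f+g$, where $f$ is a smooth data fidelity term and $g$ is a convex prior that is much less regular. Proximal Langevin methods sample such densities with the operations of convex optimisation [2]. Their two main difficulties are discretisation bias and slow convergence when the condition number $\kappa$ is large.

Klatzer, Dobson, Altmann, Pereyra, Sanz-Serna and Zygalakis [1] address both with IMLA. It has no asymptotic bias on Gaussian targets, and it contracts by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ on all smooth strongly log-concave targets. Each iteration, however, evaluates the proximal operator of $f+g$, which generally requires an inner solver. The recent preconditioned [3] and Metropolis-adjusted [4] versions also solve an implicit equation for the full potential.

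Methods that avoid this solver fall broadly into three groups. Explicit methods include the Leimkuhler–Matthews scheme [5], which is exact on Gaussians but contracts on a time scale of order $\kappa$, and SKROCK [6], which is accelerated on Gaussians but biased. Proximal splitting methods [7, 8] tolerate irregular priors and are biased on Gaussians. In particular, Burger et al. [8, Theorem 3.6] show that no constant noise coefficient removes the bias of the primal-dual Langevin diffusion. Exact data augmentation [9] separates a Gaussian likelihood from the prior without bias, but requires Gaussian draws whose covariance involves the forward operator.

In optimisation, the Peaceman–Rachford method splits the relaxed proximal-point iteration and retains its square-root rate [10]. It is therefore natural to ask whether IMLA can be split with both of its properties intact. We answer this question for samplers that evaluate the prior once per iteration. Subject to Gaussian exactness, their best contraction factor $\rho_*$ satisfies

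$$
\frac1{1-\rho_*}\asymp\max\Big\{\frac{L_f}{m},\sqrt{\frac{L_g}{m}}\Big\},\qquad m\le L_f\le L_g. \tag{1}
$$

Thus acceleration with respect to the prior survives splitting, while acceleration with respect to the likelihood does not.

The algorithm attaining (1) combines exact augmentation [9] with a correction resembling Tseng's forward-backward-forward step [11]. The lower bound is in the spirit of Ryu's impossibility theorem for deterministic splittings [12]. It uses the feedback representation of algorithms [13] and the Schwarz–Pick lemma; such interpolation arguments are known in optimisation [14]. The closest negative results for sampling that we know, [8] and [15], concern particular dynamics. Our new ingredient is a phase constraint that Gaussian exactness imposes on every sampler in the class.

Section 2 defines the class of samplers. Section 3 presents the proposed method and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses their scope. The longer proofs are in the Appendix.

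## 2 Problem statement

### 2.1 Composite models

Let $\mathcal F=\mathcal F(m,L_f,L_g)$ consist of the pairs $(f,g)$ on $\mathbb R^d$, for all $d$, such that:

1. $f$ is $m$-strongly convex, with $L_f$-Lipschitz gradient;
2. $g$ is convex, with $L_g$-Lipschitz gradient.

Here $0<m\le L_f$ and $L_g>0$. We write $L=L_f+L_g$ and $\kappa=L/m$. Replacing a non-smooth prior by its Moreau–Yosida envelope with parameter $\lambda\le1/L_f$ gives $L_g=1/\lambda\ge L_f$, which is the regime of (1).

### 2.2 The implicit midpoint Langevin algorithm

Put $\mathrm{prox}_U^\lambda(y)=\arg\min_x\{U(x)+\|x-y\|^2/(2\lambda)\}$. IMLA with step size $\delta$ is

$$
X_{n+1}=2\,\mathrm{prox}_U^{\delta/2}\big(X_n+\sqrt{\delta/2}\,\xi_n\big)-X_n, \tag{2}
$$

where the $\xi_n$ are independent standard Gaussian vectors. We use two facts from [1, Section 3]. If $U$ is a strongly convex quadratic, then $X_n$ converges in law to $\pi$ for every $\delta>0$. For $\delta=2/\sqrt{mL}$, the iteration contracts on $\mathcal F$ by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

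### 2.3 Splitting samplers

A **splitting sampler** has a state $S_n\in(\mathbb R^d)^k$, whose first block is the output $X_n$. It computes $S_{n+1}$ from $S_n$ and finitely many fresh standard Gaussian vectors, using a fixed finite list of instructions of the following types:

- form a linear combination of available vectors, with real coefficients;
- apply $\nabla f$ or some $\mathrm{prox}_f^\lambda$ to an available vector;
- apply $\nabla g$ or some $\mathrm{prox}_g^\lambda$ to an available vector.

The list may depend on $m,L_f,L_g$, but not on $n$, $d$ or the particular pair $(f,g)$. The sampler is **single-call** if exactly one instruction is of the third type. Examples include Euler and Leimkuhler–Matthews schemes, kinetic schemes with one force evaluation, and noisy forward-backward or Douglas–Rachford iterations. Since $k$ is arbitrary, momentum, coloured noise and post-processing are allowed.

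A sampler is **Gaussian-exact** on $\mathcal F$ if, for each quadratic pair in $\mathcal F$ (linear terms allowed), its output from $S_0=0$ converges in law to $\pi$.

It **contracts at rate** $\rho\in(0,1)$ on $\mathcal F$ if, for each $d$, there is a constant $C$ such that

$$
W_2\big(\mathrm{Law}(S_n\mid S_0=s),\ \mathrm{Law}(S_n\mid S_0=s')\big)\le C\rho^n\|s-s'\| \tag{3}
$$

for all $n,s,s'$ and all pairs in $\mathcal F$ on $\mathbb R^d$. Any coupling is allowed, and the definition does not depend on the choice of norm on the state space.

## 3 Proposed method: split IMLA

The method keeps a second vector $Z_n$ alongside the output $X_n$. With independent standard Gaussian vectors $\xi_n,\zeta_n$, one iteration of **split IMLA** is

$$
\begin{aligned}
\bar X_n&=X_n+\sqrt\delta\,\xi_n,\qquad \bar Z_n=Z_n+\sqrt\delta\,\zeta_n,\\
M_n&=\mathrm{prox}_g^{\delta/2}\Big(\tfrac12(\bar X_n+\bar Z_n)-\tfrac\delta2\nabla f(\bar Z_n)\Big),\\
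X_{n+1}&=2M_n-X_n,\\
Z_{n+1}&=2M_n-Z_n+\delta\big[\nabla f(\bar Z_n)-\nabla f(2M_n-\bar Z_n)\big].
\end{aligned} \tag{4}
$$

This is a single-call sampler, and it involves no linear solve or matrix square root. When $f=0$ and $Z_0=X_0$, it reduces to (2).

### 3.1 Analysis in the Gaussian case

For a Gaussian likelihood, (4) is IMLA on an enlarged space.

**Proposition 3.1.** *Let $f$ be quadratic with Hessian $A$, where $0\prec\delta A\prec I$, and let $g$ be proper, convex and lower semi-continuous. Then (4) is IMLA with step size $2\delta$ for*

$$
\mathbf U(x,z)=U(x)+\tfrac12(z-x)^T\big(\delta^{-2}A^{-1}-\delta^{-1}I\big)(z-x).
$$

*In particular, if $g$ is also quadratic, then $X_n$ converges in law to $\pi$ from every initial state.*

*Proof.* Let $(x,z)=\mathrm{prox}^\delta_{\mathbf U}(\bar X_n,\bar Z_n)$. The optimality condition in $z$ gives $z=x+\delta A(\bar Z_n-x)$. The sum of the two optimality conditions is

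$$
0\in\delta\nabla f(x)+\delta\,\partial g(x)+x+z-\bar X_n-\bar Z_n
=\delta\nabla f(\bar Z_n)+\delta\,\partial g(x)+2x-\bar X_n-\bar Z_n.
$$

Hence $x=M_n$. Since $\nabla f(\bar Z_n)-\nabla f(2M_n-\bar Z_n)=2A(\bar Z_n-M_n)$, we also have $2z-Z_n=Z_{n+1}$. The $x$-marginal of $e^{-\mathbf U}$ is proportional to $e^{-U}$, so the last assertion follows from the exactness of IMLA. ∎

The Hessians of $f$ and $g$ need not commute.

### 3.2 Analysis in the strongly log-concave case

For non-quadratic $f$ this interpretation is lost, but evaluating the second gradient at the reflected point $2M_n-\bar Z_n$ preserves contractivity. In this subsection $f$ satisfies condition 1 of Section 2.1, and $0<\delta\le1/(2L_f)$.

**Theorem 3.2.** *For every proper, convex, lower semi-continuous $g$ and every value of the noise, the map $(X_n,Z_n)\mapsto(X_{n+1},Z_{n+1})$ is non-expansive. If $\nabla g$ is $L_g$-Lipschitz, the map has Lipschitz constant at most*

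$$
\Big(1-\frac12\min\Big\{\delta m,\frac1{\delta L_g}\Big\}\Big)^{1/2}.
$$

The proof is in Appendix A.1. We recommend the step size that optimises this bound:

$$
\delta_*=\min\Big\{\frac1{2L_f},\frac1{\sqrt{mL_g}}\Big\},\qquad\text{which gives the rate}\quad\rho=1-\frac{m\delta_*}4. \tag{5}
$$

Like IMLA, the method is in general biased on non-Gaussian targets. The next theorem shows that the bias vanishes with $\delta$, including for unsmoothed $\ell_1$ and total-variation priors.

**Theorem 3.3.** *Let $Z_0=X_0$ have finite second moment, and let $Q_n$ be the law of $X_n$. Then*

$$
W_2(Q_n,\pi)^2\le2\Big(1-\frac{\delta m}{12}\Big)^nW_2(Q_0,\pi)^2+\frac{360L_f\delta d}{m}+\beta,
$$

*where one may take*

- *$\beta=48L_g\delta d/m$, if $(f,g)\in\mathcal F$ and $\delta\le\delta_*$;*
- *$\beta=96\ell\sqrt{\delta d}/m+12\ell^2\delta^2$, if $g$ is convex and $\ell$-Lipschitz.*

The proof is in Appendix A.2. In the smooth case the bound on $W_2$ has the order $\sqrt{\kappa\delta d}$ found for the Euler scheme in [7]. We do not claim that it is sharp; compare [16].

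## 4 Limits of Gaussian-exact splitting

### 4.1 The optimal contraction rate

The term $L_f/m$ in (1) might appear to come from treating $f$ explicitly. In fact, no use of $f$ can remove it.

**Theorem 4.1.** *If a single-call splitting sampler is Gaussian-exact and contracts at rate $\rho$ on $\mathcal F(m,L_f,L_g)$, then*

$$
\frac{1+\rho}{1-\rho}\ \ge\ \max\bigg\{\frac{L_f(m+L_g)}{4m(L_f+L_g)},\ \sqrt{1+\frac{L_g}{m}}\bigg\}.
$$

The proof, in Appendix A.3, has three steps. Contraction bounds the frequency response of the sampler on a disc of radius $1/\rho$. Exactness of the mean fixes that response at zero frequency. Exactness of the covariance forces the responses in the softest and stiffest directions of $f$ to have phases of the same sign, which limits how different they can be.

The proof uses only quadratic $f$. It therefore also covers samplers that apply arbitrary functions of the Hessian of $f$, as is possible in deconvolution by Fourier transform.

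Combining Theorem 4.1 with Proposition 3.1 and (5) proves (1).

**Corollary 4.2.** *Let $L_f\le L_g$ and $T=\max\{L_f/m,\sqrt{L_g/m}\}$. The infimum $\rho_*$ of the rates of Gaussian-exact single-call samplers satisfies*

$$
\frac T{16}\le\frac1{1-\rho_*}\le8T.
$$

The $\sqrt\kappa$ time scale of IMLA therefore survives splitting precisely when $L_f^2\lesssim mL_g$. When $L_g=L_f$, as with the common smoothing choice $\lambda=1/L_f$, the best time scale has order $\kappa$.

It is the covariance requirement that causes this loss. Indeed, let $\lambda=1/\sqrt{mL_f}$ and consider the noisy Peaceman–Rachford iteration

$$
V_{n+1}=(2\,\mathrm{prox}_g^\lambda-\mathrm{Id})\circ(2\,\mathrm{prox}_f^\lambda-\mathrm{Id})(V_n)+\sigma\xi_n .
$$

It contracts on the time scale $\sqrt{L_f/m}$ [10], and $\mathrm{prox}_f^\lambda(V_n)$ has the correct limiting mean on Gaussian targets.

Theorem 4.1 also gives a sharp statement about unsplit methods.

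**Corollary 4.3.** *Let $m<L$. Consider a sampler as in Section 2.3 whose only access to $U$ is one evaluation of $\nabla U$ or $\mathrm{prox}_U^\lambda$ per iteration. If it is Gaussian-exact and contracts at rate $\rho$ on the $m$-strongly convex potentials with $L$-Lipschitz gradient, then*

$$
\rho\ge\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

*IMLA attains equality.*

*Proof.* Take $L_f=m$ and $L_g=L-m$. Then $\nabla^2f=mI$, and completing the square gives $\mathrm{prox}_U^\lambda=\mathrm{prox}_g^{\lambda/(1+\lambda m)}\circ\mathrm{prox}_f^\lambda$. The sampler is therefore single-call, and Theorem 4.1 applies. ∎

### 4.2 Exactness without a step-size restriction

IMLA at a fixed step size is exact for every Gaussian, whereas (4) restricts the step size in terms of $L_f$. Some restriction is unavoidable, however many evaluations are allowed.

**Theorem 4.4.** *There is no splitting sampler whose output from $S_0=0$ converges in law to $\mathcal N(0,(A+B)^{-1})$ for all $f=\frac12x^TAx$ and $g=\frac12x^TBx$ with $A,B\succ0$, in all dimensions.*

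The proof is in Appendix A.4. Suppose that a sampler's iteration matrix has spectral radius below one for all $A,B\succ0$. Its limiting covariance is then real-analytic in $(A,B)$, so exactness on an open set of pairs would extend to all pairs. Consequently, no insertion of noise makes Douglas–Rachford or Peaceman–Rachford Gaussian-exact on a class $\mathcal F$ with $m<L_f$.

## 5 Discussion and conclusions

The Gaussian exactness of IMLA does not require the proximal operator of the full potential. Split IMLA retains it with one proximal evaluation of the prior, is non-expansive for every convex prior, and has the best possible order of contraction in its class.

The rates here, like the contraction factor in [1], describe convergence to the chain's own equilibrium. Accuracy on non-Gaussian targets also depends on the bias. Theorem 4.1 concerns exact unbiasedness and the uniform contraction (3); it does not exclude faster convergence on Gaussian targets alone, or in a weaker sense. We also leave open whether two or more evaluations of $g$ per iteration can improve (1) by more than a constant factor per evaluation.

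## A Appendix

### A.1 Proof of Theorem 3.2

Both theorems of Section 3.2 follow from one identity.

**Lemma A.1.** *Let $x,z,\mu,p_1,p_2,p_3\in\mathbb R^d$ satisfy $2\mu=x+z-p_1-p_3$. Put*

$$
q=2\mu-z,\qquad x'=2\mu-x,\qquad z'=q+p_1-p_2,
$$

*and let $V=\|x\|^2+\|z\|^2$ and $V'=\|x'\|^2+\|z'\|^2$. Then $x=q+p_1+p_3$ and*

$$
V-V'=2\langle z,p_1\rangle+2\langle q,p_2\rangle+4\langle\mu,p_3\rangle-\|p_1-p_2\|^2. \tag{6}
$$

*Proof.* The first claim is immediate. Since $2\mu=z+q$,

$$
\|x'\|^2+\|q\|^2-V=4\langle\mu,2\mu-x-z\rangle=-2\langle z+q,p_1\rangle-4\langle\mu,p_3\rangle.
$$

Add $\|z'\|^2-\|q\|^2=2\langle q,p_1-p_2\rangle+\|p_1-p_2\|^2$. ∎

Run (4) from two states with the same noise. Let $x,z,\mu$ be the differences of $X_n,Z_n,M_n$. Let $p_1,p_2,p_3$ be $\delta$ times the differences of $\nabla f(\bar Z_n)$, of $\nabla f(2M_n-\bar Z_n)$, and of the subgradients of $g$ selected by the proximal step. Lemma A.1 applies, and $x',z'$ are the new differences.

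Cocoercivity and $\delta L_f\le1/2$ give $2\|p_1\|^2\le\langle z,p_1\rangle$ and $2\|p_2\|^2\le\langle q,p_2\rangle$. By (6) and strong convexity,

$$
V-V'\ge\delta m\big(\|z\|^2+\|q\|^2\big)+4\langle\mu,p_3\rangle\ge0.
$$

In the smooth case, $\langle\mu,p_3\rangle\ge\|p_3\|^2/(\delta L_g)$. Moreover, $\|p_1\|\le\|z\|/2$, so the Cauchy–Schwarz inequality gives

$$
\|x\|^2\le\tfrac74\big(\|q\|^2+\tfrac12\|z\|^2+4\|p_3\|^2\big).
$$

Thus $V\le2(\|z\|^2+\|q\|^2+4\|p_3\|^2)$, and $V-V'\ge\frac12\min\{\delta m,1/(\delta L_g)\}V$. ∎

### A.2 Proof of Theorem 3.3

We may assume that $\nabla g$ is Lipschitz. Indeed, Gaussian mollification of an $\ell$-Lipschitz convex function preserves both properties and converges uniformly. The proximal maps then converge uniformly and the targets converge in $W_2$, so the second bound passes to the limit for each $n$.

Let $Y_t$ be the stationary solution of $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dW_t$, with $Y_0$ optimally coupled to $X_0$. Couple the noises so that $\sqrt\delta(\xi_n+\zeta_n)=\sqrt2(W_{(n+1)\delta}-W_{n\delta})$. Reversibility of the Langevin semigroup $P_t$ and the spectral theorem give

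$$
\mathbb E\|Y_t-Y_0\|^2=2\sum_i\langle x_i,(I-P_t)x_i\rangle_{L^2(\pi)}\le2td. \tag{7}
$$

Consider one step, shifted to the interval $[0,\delta]$. Put $x=X_n-Y_0$, $z=Z_n-Y_0$ and $\mu=M_n-\frac12(Y_0+Y_\delta)$. Let $p_i=\int_0^\delta F_i\,dt$, where

$$
F_1=\nabla f(\bar Z_n)-\nabla f(Y_t),\quad
F_2=\nabla f(2M_n-\bar Z_n)-\nabla f(Y_t),\quad
F_3=\nabla g(M_n)-\nabla g(Y_t).
$$

Lemma A.1 applies, with $x'=X_{n+1}-Y_\delta$ and $z'=Z_{n+1}-Y_\delta$.

Write $(v_1,v_2,v_3)=(z,q,\mu)$. The two arguments in $F_i$ differ by $v_i+e_i$, where

$$
e_1=\sqrt\delta\zeta_n+Y_0-Y_t,\quad e_2=-\sqrt\delta\zeta_n+Y_\delta-Y_t,\quad e_3=\tfrac12(Y_0+Y_\delta)-Y_t.
$$

By (7), $\mathbb E\|e_1\|^2$ and $\mathbb E\|e_2\|^2$ are at most $6\delta d$, and $\mathbb E\|e_3\|^2\le\delta d$.

Set $I_i=\int_0^\delta\langle v_i+e_i,F_i\rangle\,dt$ and $J_i=\int_0^\delta\|e_i\|^2dt$, and let $(L_1,L_2,L_3)=(L_f,L_f,L_g)$. Cocoercivity gives $\int_0^\delta\|F_i\|^2dt\le L_iI_i$. The Cauchy–Schwarz and Young inequalities then give

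$$
\|p_i\|^2\le\delta L_iI_i,\qquad\langle v_i,p_i\rangle\ge\tfrac34I_i-L_iJ_i. \tag{8}
$$

Substituting in (6), we obtain

$$
V-V'\ge\tfrac12(I_1+I_2)-2L_f(J_1+J_2)+4\langle\mu,p_3\rangle.
$$

Strong convexity gives $\delta m\|v_i\|^2\le2I_i+2mJ_i$ for $i=1,2$. Since $x=q+p_1+p_3$ and $\delta m\le1/2$, it follows that

$$
\delta mV\le3\delta m\|p_3\|^2+6(I_1+I_2)+6m(J_1+J_2).
$$

Combining the last two displays and taking expectations yields

$$
\mathbb EV'\le\Big(1-\frac{\delta m}{12}\Big)\mathbb EV+30L_f\delta^2d+\mathbb E\Delta,\qquad
\Delta=\frac{\delta m}4\|p_3\|^2-4\langle\mu,p_3\rangle.
$$

If $\delta^2mL_g\le1$, then (8) gives $\Delta\le4L_gJ_3$, so $\mathbb E\Delta\le4L_g\delta^2d$. If $g$ is $\ell$-Lipschitz, then $\|F_3\|\le2\ell$ and $I_3\ge0$, so $\mathbb E\Delta\le m\ell^2\delta^3+8\ell\delta\sqrt{\delta d}$. Initially $\mathbb EV=2W_2(Q_0,\pi)^2$, and summing the geometric series completes the proof. ∎

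### A.3 Proof of Theorem 4.1

**Normalising the call to $g$.** If the call is $\mathrm{prox}_g^\tau$, write $\nabla g^\tau=(\mathrm{Id}-\mathrm{prox}_g^\tau)/\tau$. If it is $\nabla g$, put $\tau=0$ and $g^0=g$. Define

$$
\alpha=\tau+2/L_g,\qquad R_g=\mathrm{Id}-(\alpha+\tau)\nabla g^\tau.
$$

After changing the linear instructions, we may assume that the call is to $R_g$.

Every smooth $\psi$ with $\|\nabla^2\psi\|\le1$ satisfies $\nabla\psi=R_g$ for some admissible $g$. To see this, note that $h=(\frac12\|\cdot\|^2-\psi)/(\alpha+\tau)$ has Hessian spectrum in $[0,L_g/(1+\tau L_g)]$. If $\tau=0$, take $g=h$. Otherwise $p=\frac12\|\cdot\|^2-\tau h$ has Hessian spectrum in $[(1+\tau L_g)^{-1},1]$. With $p^*$ its convex conjugate, $g=(p^*-\frac12\|\cdot\|^2)/\tau$ is admissible and $\mathrm{prox}_g^\tau=\nabla p$.

In particular, each symmetric matrix $R$ with $\|R\|\le1$ corresponds to $g=\frac12x^TBx$ with $B=(I-R)(\alpha I+\tau R)^{-1}$. For $A=\mathrm{diag}(a_i)$, direct multiplication gives

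$$
(A+B)^{-1}=(\alpha I+\tau R)(I-\Gamma R)^{-1}(I+\alpha A)^{-1}, \tag{9}
$$

where $\Gamma=\mathrm{diag}(\gamma_{a_i})$ and $\gamma_a=(1-\tau a)/(1+\alpha a)$.

**Feedback form.** Let $f=\frac a2\|x\|^2$ with $a\in[m,L_f]$. All instructions other than the call to $g$ are then linear. Writing $\xi_n$ for all the fresh noise, the sampler becomes

$$
y_n=c_aS_n+e_a\xi_n,\qquad u_n=R_g(y_n),\qquad S_{n+1}=E_aS_n+b_au_n+F_a\xi_n, \tag{10}
$$

with real coefficient matrices acting on the blocks. For $f=\frac12x^TAx$ with $A=\mathrm{diag}(a_i)$, the two linear equations hold in coordinate $i$ with $a=a_i$.

Let $o=(1,0,\dots,0)$ select the output, and put $\Theta_a(w)=w(I-wE_a)^{-1}$. Define the rational functions

$$
K_a=c_a\Theta_ab_a,\qquad G_a=o\Theta_ab_a,\qquad N_a=e_a+c_a\Theta_aF_a,\qquad D_a=o\Theta_aF_a.
$$

The first two are scalars and the last two are row vectors.

**Lemma A.2 (contraction).** *These functions are analytic for $|w|<1/\rho$, and there $|K_a(w)|\le\rho|w|$.*

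*Proof.* We drop the subscript $a$ and work in $\mathbb R^2=\mathbb C$.

We first remove the noise. The function $t^2g(\cdot/t)$ is admissible whenever $g$ is. Its chain started at $ts$ is $t$ times the chain for $g$ started at $s$ with noise $\xi_n/t$. The iteration is globally Lipschitz, so we may let $t\to\infty$ in (3). This shows that the noiseless $n$-step map is $C\rho^n$-Lipschitz for every admissible $g$. Taking $R_g=0$ shows that $E$ has spectral radius at most $\rho$, which proves analyticity.

Suppose now that $|K(1/z)|>1$ for some $|z|>\rho$. Put $r=1/K(1/z)$ and $v=(zI-E)^{-1}b$. Then $|r|<1$, $cv=1/r$ and $(E+rbc)v=zv$. We shall realise this growth along an actual trajectory.

The rational function $K$ is non-constant, because $K(0)=0$, and so takes every complex value on the Riemann sphere. Excluding countably many values, we can choose $r_0\in(0,1)$ and $z_0\in\mathbb C$ with $K(1/z_0)=1/r_0$, where $z_0$ is not zero, a root of unity or an eigenvalue of $E$. For $R_g=r_0\mathrm{Id}$, the sequence $s_j=z_0^j(z_0I-E)^{-1}b$ is a noiseless trajectory. Its query points $y_j=z_0^j/r_0$ are distinct.

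Let $h_j=z^j/r$, and define the real-linear map $R_jh=r(h_j/\bar h_j)\bar h$. This is a scaled reflection of the plane. It is therefore symmetric, with norm $|r|$, and $R_jh_j=rh_j$. Fix $n$ and set

$$
\psi(y)=\frac{r_0}2\|y\|^2+\frac12\sum_{j<n}\chi(y-y_j)\big\langle y-y_j,(R_j-r_0I)(y-y_j)\big\rangle .
$$

Here $\chi(y)=\chi_0(\varepsilon\log(\|y\|/\sigma))$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals one on $(-\infty,-1]$ and vanishes on $[0,\infty)$. We take $\sigma$ small enough that the supports are disjoint.

Since $\|y\|\|\nabla\chi\|+\|y\|^2\|\nabla^2\chi\|=O(\varepsilon)$, we have $\|\nabla^2\psi\|\le\max\{r_0,|r|\}+O(\varepsilon)\le1$ for small $\varepsilon$. Also $\nabla\psi(y_j)=r_0y_j$ and $\nabla^2\psi(y_j)=R_j$. Thus $s_0,\dots,s_n$ is still a trajectory when $R_g=\nabla\psi$, and the derivative of the $n$-step map at $s_0$ sends $v$ to $z^nv$. Hence $|z|^n\le C\rho^n$ for every $n$, a contradiction.

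Therefore $|K|\le1$ on the disc, and Schwarz's lemma completes the proof. ∎

By (3), the iteration is stable for every quadratic pair. When $R_g(y)=Ry$, its limiting output covariance is $\int\Phi\Phi^*$, where $\int$ denotes the mean over the unit circle and

$$
\Phi=\mathbf D+\mathbf G(I-R\mathbf K)^{-1}R\mathbf N. \tag{11}
$$

Bold letters denote the block-diagonal matrices with blocks $D_{a_i},G_{a_i},K_{a_i},N_{a_i}$. Exactness says that this covariance equals (9). Write $\Lambda=(1+\rho)/(1-\rho)$.

**Lemma A.3 (exactness in one dimension).** *We have $K_a(1)=\gamma_a$ and $1+\tau L_g\le\Lambda$. Neither $G_a$ nor $N_a$ vanishes identically.*

*Proof.* Take $d=1$ and $g(x)=\frac12Bx^2-x$, where $B$ corresponds to $R=r\in[-1,1]$. Then $R_g(y)=ry+\alpha+\tau r$. Equating the limiting mean of (10) with the target mean $(a+B)^{-1}$ gives

$$
\frac{G_a(1)(\alpha+\tau r)}{1-rK_a(1)}=\frac{\alpha+\tau r}{(1-r\gamma_a)(1+\alpha a)}\qquad(|r|\le1).
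$$

Hence $G_a(1)\ne0$ and $K_a(1)=\gamma_a$. Equating the variances gives

$$
\int\Big\|D_a+\frac{rG_aN_a}{1-rK_a}\Big\|^2=\frac{\alpha+\tau r}{(1-r\gamma_a)(1+\alpha a)}.
$$

The right side is not constant in $r$, so $N_a\not\equiv0$. By Lemma A.2, both sides are real-analytic for $|r|<1/\rho$, so the identity extends to that interval. The left side is non-negative there, and the denominator on the right is positive. Thus $\alpha\ge\tau/\rho$, which is equivalent to $\Lambda\ge(\alpha+\tau)/(\alpha-\tau)=1+\tau L_g$. ∎

The next lemma uses priors that couple different eigenspaces of $A$.

**Lemma A.4 (phase constraint).** *For $a,a'\in[m,L_f]$ and $|w|=1$,*

$$
\mathrm{Im}\,K_a(w)\ \mathrm{Im}\,K_{a'}(w)\ge0.
$$

*Proof.* Take $A=\mathrm{diag}(a_0,\dots,a_n)$ with $a_0=a_n=a$. Let $R$ be $\varepsilon$ times the adjacency matrix of the path $0,1,\dots,n$. We compare the coefficients of $\varepsilon^n$ in the $(0,n)$ entries of the two expressions for the covariance. Only the direct path from $0$ to $n$ contributes. From (9), the coefficient is

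$$
\frac{\alpha\gamma_a+\tau}{1+\alpha a}\prod_{j=1}^{n-1}\gamma_{a_j}.
$$

From (11), it is

$$
2\,\mathrm{Re}\int G_aN_aD_a^*\prod_{j=1}^{n-1}K_{a_j}
+\int|G_a|^2\sum_{j=1}^{n-1}K_{a_1}\cdots K_{a_{j-1}}\,\|N_{a_j}\|^2\,\bar K_{a_{j+1}}\cdots\bar K_{a_{n-1}} .
$$

The target coefficient and the first integral are symmetric in $a_1,\dots,a_{n-1}$. The second integral must therefore be symmetric too.

Exchange two adjacent interior entries equal to $a$ and $a'$. Only two summands change. Their total change is a common factor times

$$
\|N_a\|^2\bar K_{a'}+K_a\|N_{a'}\|^2-\|N_{a'}\|^2\bar K_a-K_{a'}\|N_a\|^2=2i\Psi,
$$

where $\Psi=\|N_{a'}\|^2\,\mathrm{Im}\,K_a-\|N_a\|^2\,\mathrm{Im}\,K_{a'}$. The number and values of the interior entries on either side are arbitrary. It follows that

$$
\int|G_a|^2\,\Psi\,K_a^{i_1}K_{a'}^{i_2}\bar K_a^{i_3}\bar K_{a'}^{i_4}=0\qquad\text{for all integers }i_1,\dots,i_4\ge0.
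$$

By the Stone–Weierstrass theorem, $\int|G_a|^2\Psi\,\varphi(K_a,K_{a'})=0$ for every continuous $\varphi$ on the closed bidisc.

Choose $\varphi(u,v)=(\mathrm{Im}\,u)_+(-\mathrm{Im}\,v)_+$. On the open subset of the circle where $\varphi(K_a,K_{a'})>0$, we have $|G_a|^2\Psi>0$ except at finitely many points, by Lemma A.3. That subset must be empty. Interchanging $a$ and $a'$ finishes the proof. ∎

**Conclusion of the proof.** Put $H_a=(1-K_a)/(1+K_a)$. By Lemma A.2, this function is analytic with positive real part for $|w|<1/\rho$. It is real on the real axis, and Lemma A.3 gives

$$
H_a(0)=1,\qquad H_a(1)=\frac{a(1+\tau L_g)}{a+L_g}.
$$

The Schwarz–Pick lemma gives, for $0\le t\le1$,

$$
\Big|\log\frac{H_a(1)}{H_a(t)}\Big|\le\log\Big(\Lambda\,\frac{1-\rho t}{1+\rho t}\Big). \tag{12}
$$

Taking $t=0$ and $a=m$, and using $1+\tau L_g\le\Lambda$, we find

$$
\Lambda^{-1}\le H_m(1)\le\frac{m\Lambda}{m+L_g}.
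$$

This is the square-root bound.

For the other bound, note that $\mathrm{Im}\,H_a=-2\,\mathrm{Im}\,K_a/|1+K_a|^2$. Lemma A.4 therefore implies $\mathrm{Re}(H_{L_f}\bar H_m)>0$ on the unit circle. Hence $J=H_{L_f}/H_m$ has positive real part on the circle and, by the minimum principle, inside it. Since $J(0)=1$, Harnack's inequality gives $J(\rho)\le\Lambda$.

At $t=\rho$, the right side of (12) is $\log\big((1+\rho)^2/(1+\rho^2)\big)\le\log2$. Applying this to both $H_m$ and $H_{L_f}$ gives

$$
\frac{L_f(m+L_g)}{m(L_f+L_g)}=J(1)\le4J(\rho)\le4\Lambda. \qquad∎
$$

### A.4 Proof of Theorem 4.4

We use alternating block matrices, a device familiar from lower bounds in composite optimisation [17].

Suppose that such a sampler exists. Its output is $X_n=\sum_{i<n}\sum_jP_{ij}(A,B)\xi^j_{n-1-i}$, where the matrices $P_{ij}$ do not depend on $n$. Convergence in law of Gaussian vectors implies convergence of their covariances. Thus each $P=P_{ij}$ satisfies

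$$
PP^T\preceq(A+B)^{-1}\qquad\text{for all }A,B\succ0. \tag{13}
$$

We show that this forces $P=0$, which is a contradiction.

Let $\mathcal B$ consist of the functions $t^p$ and $(1+\lambda t)^{-p}$, for integers $p\ge1$ and $\lambda>0$. Together with the constant function, they are linearly independent. By partial fractions, $P$ is a finite linear combination of $I$ and alternating products

$$
\phi_1(A)\phi_2(B)\phi_3(A)\cdots\quad\text{or}\quad\phi_1(B)\phi_2(A)\phi_3(B)\cdots,\qquad\phi_j\in\mathcal B,
$$

with coefficients independent of $A$, $B$ and $d$.

Suppose that some product has a non-zero coefficient, and let $N\ge1$ be the greatest length of such a product. By symmetry, assume that one of length $N$ begins with $A$.

On coordinates $0,\dots,N$, let $A$ be block diagonal on $\{0,1\},\{2,3\},\dots$ and let $B$ be block diagonal on $\{0\},\{1,2\},\{3,4\},\dots$. Give the block on $\{j-1,j\}$ eigenvectors $(1,1)$ and $(1,-1)$, with arbitrary eigenvalues $s_j,t_j>0$. Put $B_{00}=\omega$, and set the remaining one-dimensional block to $1$.

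Every factor is tridiagonal, and only functions of $A$ connect coordinates $0$ and $1$. Only the products of length $N$ beginning with $A$ therefore contribute to the $(0,N)$ entry of $P$. If $c_\phi$ are their coefficients, that entry equals

$$
2^{-N}\sum_\phi c_\phi\prod_{j=1}^N\big(\phi_j(s_j)-\phi_j(t_j)\big).
$$

It does not depend on $\omega$, while (13) bounds its square by $(B^{-1})_{00}=1/\omega$. So it vanishes for all $s_j,t_j$. The functions $\phi(s)-\phi(t)$, $\phi\in\mathcal B$, are linearly independent, and hence so are their products in separate variables. Every $c_\phi$ is thus zero, contrary to the choice of $N$.

It follows that $P$ is a fixed multiple of $I$. Taking $B=\omega I$ and letting $\omega\to\infty$ in (13) gives $P=0$. ∎

## References

1. T. Klatzer, P. Dobson, Y. Altmann, M. Pereyra, J. M. Sanz-Serna, K. C. Zygalakis. Accelerated Bayesian imaging by relaxed proximal-point Langevin sampling. *SIAM J. Imaging Sci.* 17, 2024. arXiv:2308.09460.
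2. A. Durmus, É. Moulines, M. Pereyra. Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau. *SIAM J. Imaging Sci.* 11, 2018.
3. S. Wang, Z. Lu. Preconditioned implicit midpoint Langevin sampling for non-smooth Bayesian imaging. arXiv:2611.09980.
4. P. Dobson, A. Harrison, T. Klatzer, G. O. Roberts, J. M. Sanz-Serna, K. C. Zygalakis. Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method. arXiv:2611.40727.
5. B. Leimkuhler, C. Matthews. Rational construction of stochastic numerical methods for molecular sampling. *Appl. Math. Res. Express*, 2013.
6. M. Pereyra, L. Vargas Mieles, K. C. Zygalakis. Accelerating proximal Markov chain Monte Carlo by using an explicit stabilized method. *SIAM J. Imaging Sci.* 13, 2020.
7. A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *J. Mach. Learn. Res.* 20, 2019.
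8. M. Burger, M. J. Ehrhardt, L. Kuger, L. Weigand. Analysis of primal-dual Langevin algorithms. arXiv:2405.18098.
9. Y. Marnissi, E. Chouzenoux, A. Benazza-Benyahia, J.-C. Pesquet. An auxiliary variable method for Markov chain Monte Carlo algorithms in high dimension. *Entropy* 20, 2018.
10. P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62, 2017.
11. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
12. E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* 182, 2020.
13. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
14. W. Wu, J. Chen, M. R. Jovanović, T. T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.
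15. N. Bou-Rabee. Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.
16. F. Pedrotti, P. A. Whalley. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
17. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.
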